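\documentclass{elsarticle}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exponential Runtime of P3 and LT-GOMEA on Concatenations Undecidable by Statistical Linkage Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Parameter-less Population Pyramid (P3) and the Linkage Tree Gene-pool Optimal Mixing Evolutionary Algorithm (LT-GOMEA) learn the structure of a problem from pairwise statistics of a population. Some concatenations are undecidable for such learning, and experiments suggest that they slow both optimizers down. We prove that the slowdown can be exponential. On an explicit concatenation of length $n$ with blocks of length $O(\log n)$, both optimizers, initialized by hill climbing, need $2^{\Omega(n/\log n)}$ fitness evaluations with high probability, although a known black-box algorithm needs only polynomially many. For LT-GOMEA, blocks of length $O(\sqrt{\log n})$ are enough. The cause is sampling noise: it makes the linkage tree cut every block in two, and the cut survives as the population grows to exponential size. If the blocks may share two genes, their length can be constant. Then both optimizers need $2^{\Omega(n)}$ evaluations, while the $(1+1)$~EA needs $O(n^4\log n)$.
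\end{abstract}

\begin{keyword}
evolutionary algorithm \sep linkage learning \sep optimal mixing \sep runtime analysis \sep dependency structure matrix \sep entropy
\end{keyword}

\maketitle

\section{Introduction}

\subsection{Background}

A function that is a sum of subfunctions on short disjoint blocks of variables (\emph{genes}) is easy to optimize once the blocks are known. Statistical Linkage Learning (SLL) tries to read the blocks off a population. It measures the dependence of each pair of genes, stores the results in a dependency structure matrix (DSM), and clusters the genes into a linkage tree, whose nodes serve as masks for recombination. Both P3 \cite{P3} and LT-GOMEA \cite{OM,GOMEA} work in this way, and concatenations of short blocks are the basic problems they were designed to solve.

Prusik, Frej and Przewozniczek \cite{PFP} observed that two genes of one block can be stochastically independent in the output of a hill climber. No population size then makes the DSM reliable, and they called such problems \emph{SLL-undecidable}. In their experiments P3 and LT-GOMEA scaled much worse on an undecidable problem than on a similar decidable one.

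This leaves open how much undecidability can cost. An optimizer does not need a perfect DSM. It rebuilds its tree many times, so it might meet a useful mask by chance. One success creates new individuals, whose statistics may reveal more of the structure. One could therefore expect only a polynomial loss. The objective of this work is to show that the loss can be exponential, for the complete optimizers with the trees they actually learn.

\subsection{Related work}

\subsubsection*{Quality of the decomposition}

Population sizes sufficient for a perfect DSM were obtained for trap functions in \cite{quality} and for symmetric functions of unitation in \cite{PFP}. These results, like the undecidable examples of \cite{PFP}, concern a single population of hill-climbed individuals. They give no bound on the runtime.

\subsubsection*{Runtime of optimal mixing}

Goldman and Sudholt \cite{GS} proved upper bounds for P3 on unimodal functions and on the hierarchical function H-IFF. Tung and Yu \cite{TY} and Qiao and Gallagher \cite{QG} studied optimal mixing with masks given in advance, and the latter name the effect of learning the masks as a direction for future work. Exponential lower bounds are no surprise when a block is itself long, as for a single trap of order $n$. We know of no earlier superpolynomial lower bound for either optimizer on problems with blocks of logarithmic length. For comparison, the black-box algorithm of Streeter \cite{Streeter} optimizes every additively separable function of order $k$ with $O(2^kn\log n)$ evaluations.

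\subsubsection*{Pairwise independence and sampling bias}

The idea of hiding linkage behind pairwise independence comes from the study of parity-like functions for estimation of distribution algorithms \cite{CS,CY,Icl}. The evidence of hardness there is experimental, and Chen and Yu \cite{CY} found that some of these functions are solved efficiently despite a wrong model. We combine this idea with a classical fact: the empirical mutual information of two independent bits in a sample of size $s$ has mean close to $1/(2s)$ \cite{Miller}. That non-uniform gene distributions can bias a linkage tree was observed, in genetic programming, in \cite{Virgolin}.

\subsection{Article contents}

A tree built from noise is hard to analyze in general. We design the problem so that the noise has a predictable shape. The DSM divides mutual information by joint entropy, so the noise is stronger between genes of lower entropy. With suitably chosen entropies, the root of the tree divides the genes into two fixed sets, each holding a part of every block. No mask can then change an individual without damaging it, and the optimizer is reduced to restarting its hill climber.

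Section~\ref{sec:basic} defines the optimizers and collects the probabilistic tools. Section~\ref{sec:sep} proves the main result, Theorem~\ref{thm:main}, which concerns concatenations without any overlap. Section~\ref{sec:bounded} proves Theorem~\ref{thm:bounded}, in which the subfunctions have constant order and share two genes. The last section states the limits of these results.

\section{Basic notions}
\label{sec:basic}

We maximize a function $f:\{0,1\}^n\to\mathbb R$. Logarithms are natural unless a base is shown, and $\dist$ is the Hamming distance. A \emph{population} is a finite sequence of strings. For genes $i,j$, let $I(i,j)$ and $H(i,j)$ be the mutual information and the joint entropy of their empirical distribution in the population. Their \emph{similarity} is
\[
S(i,j)=\frac{I(i,j)}{H(i,j)},
\]
with $S(i,j)=1$ if both genes are constant. The DSM of \cite{PFP} has entries $1-S(i,j)$. We have $S(i,j)=1$ exactly when the two genes are equal in all individuals or different in all individuals. Such genes are called \emph{twins}. For disjoint sets of genes $K,L$, let $S(K,L)$ be the average of $S(i,j)$ over $i\in K$, $j\in L$.

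\begin{defn}
The \emph{linkage tree} of a population is built from single genes by repeatedly merging two clusters of the largest similarity, with ties broken arbitrarily. Its \emph{masks} are all its nodes except the root. In the \emph{filtered} tree \cite{P3,GOMEA}, two clusters merged at similarity $1$ are not used as masks.
\end{defn}

\begin{lem}\label{lem:merge}
Suppose that at some moment the clusters form a partition $\mathcal P$, and let $\mathcal Q$ be a coarser partition. Assume that any two clusters of $\mathcal P$ inside one member of $\mathcal Q$ are more similar than any two clusters of $\mathcal P$ inside different members. Then at some moment the clusters form $\mathcal Q$.
\end{lem}
\begin{proof}
The similarity of two later clusters is a weighted mean of similarities of clusters of $\mathcal P$. Hence, while the current partition is strictly finer than $\mathcal Q$, the most similar pair lies inside one member of $\mathcal Q$.
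\end{proof}

Taking for $\mathcal Q$ the classes of twins, we see that \emph{a mask of a filtered tree never separates twins}.

\begin{defn}
Let the genes be partitioned into two \emph{sides} $A$ and $B$. A population is \emph{split} if $A$ and $B$ are the children of the root of its linkage tree. Each of its masks is then contained in $A$ or in $B$.
\end{defn}

The First Improvement Hill Climber (FIHC) starts from a uniformly random string. It passes through the genes in a uniformly random order, keeps a flip only if the fitness strictly increases, and stops after a pass that changes nothing.

The \emph{offspring} of a source $x$, a donor $y$ and a mask $M$ is the string equal to $y$ on $M$ and to $x$ elsewhere. \emph{Optimal mixing} goes through masks, chooses a donor for each, and replaces the source by the offspring unless the offspring is worse. Our results hold for any order of the masks and any choice of the donors, including exhaustive donor search.

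\begin{defn}[P3, \cite{P3}]
P3 stores a sequence of populations, called levels, and never stores the same string twice. In each iteration it runs FIHC and adds the output to the first level if it is new. This individual, the \emph{climber}, is then mixed with each level in turn, using the current tree of that level and donors from that level. If mixing with a level strictly improves the climber and the result is new, the result is added to the next level.
\end{defn}

\begin{defn}[LT-GOMEA with hill climbing, \cite{GOMEA}]
LT-GOMEA starts populations of sizes $2,4,8,\ldots$, filled with outputs of FIHC, and interleaves their generations. A generation builds the tree of the population and mixes every member with donors from that population. A population whose members are all equal is closed.

\emph{Forced improvements} may be switched on. Then every member left unchanged by mixing, and possibly other members, is mixed along the same masks with the \emph{elitist} as the donor. If this brings no improvement, the member is replaced by the elitist. The elitist is the earliest best individual found so far, either in the same population or in all populations. In the latter case we assume the usual rules of interleaving: a new population performs its first generation at once, and at the end of a generation all smaller populations of lower average fitness are closed.
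\end{defn}

The \emph{runtime} is the number of fitness evaluations up to the first evaluation of a global optimum.

We use two standard inequalities. If $K_s$ counts the successes in the first $s$ of a sequence of independent trials with success probability $p$, then \cite{Hoeffding}
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\max_{s\leq N}|K_s-sp|\geq t\Big)\leq 2e^{-2t^2/N}.
\end{equation}
If $(U_s)$ is a martingale with $U_0=0$, whose increments are at most $b$ in absolute value and have conditional variances summing to at most $v$, then \cite{Freedman}
\begin{equation}\label{eq:freedman}
\Prob\Big(\max_s|U_s|\geq t\Big)\leq 2\exp\Big(-\frac{t^2}{2(v+bt)}\Big).
\end{equation}
The second one shows that the length of a high-dimensional random walk is nearly deterministic over a whole range of times. This will let us control exponentially many population sizes with few events.

\begin{lem}\label{lem:walk}
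For each $L\geq1$ there is $c_0>0$ with the following property. Let $q\geq1$ and $N\geq q^{12}$. Let $Z_1,Z_2,\ldots$ be independent copies of a centered random vector $Z$ in a Euclidean space, such that
\[
\|Z\|\leq q,\qquad \mu:=\E\|Z\|^2\leq L,\qquad \E\langle Z,y\rangle^2\leq Lq^{-2}\|y\|^2\quad\text{for all }y.
\]
Then the sums $R_s=Z_1+\dots+Z_s$ satisfy
\[
\Prob\Big(\max_{s\leq 2N}\big|\|R_s\|^2-\mu s\big|\geq \frac N{100}\Big)\leq 2e^{-c_0q^2}.
\]
\end{lem}
\begin{proof}
The sequence $U_s=\|R_s\|^2-\mu s$ is a martingale with increments $2\langle R_{s-1},Z_s\rangle+\|Z_s\|^2-\mu$. Stop it when $|U_s|\geq N/100$ or $s=2N$. Before it stops, $\|R_s\|^2\leq 3LN$. So each increment is bounded by $2q\sqrt{3LN}+q^2=O(N/q^2)$, and its conditional variance is at most $24L^2N/q^2+2q^4=O(N/q^2)$. The implied constants depend only on $L$. Apply \eqref{eq:freedman} with $t=N/100$ and $v+bt=O(N^2/q^2)$.
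\end{proof}

\section{Theoretical analysis of separable problems}
\label{sec:sep}

\subsection{When mixing stalls}

Let $x^1,x^2,\ldots$ be the successive outputs of FIHC in a run. They are independent and identically distributed. By a \emph{sample population} we mean a sequence $(x^1,\ldots,x^s)$ in the case of P3, and one of the initial populations in the case of LT-GOMEA. The next lemma is deterministic. Its conditions (b) and (c) deal with large populations, and (d) and (e) with small ones.

\begin{lem}\label{lem:stall}
Fix sides $A,B$ and positive integers $s_0,T$. Let $X=\{x^1,\ldots,x^T\}$, and let $W$ be a set of non-optimal strings containing $x^1,\ldots,x^{2s_0}$. Assume that:
\begin{itemize}
\item[(a)] $x^1,\ldots,x^T$ are distinct and not optimal;
\item[(b)] every sample population of size between $s_0$ and $T$ is split;
\item[(c)] for a source $x\in X$, a donor in $X\cup W$ and a mask contained in one side, the offspring equals $x$ or is worse than $x$;
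\item[(d)] for a source $x\in W$, a donor $y\in W$ and a mask of any population of members of $W$, the offspring lies in $W$ or is worse than $x$.
\end{itemize}
Then the runtime of LT-GOMEA exceeds $T$. The same holds for P3 if, in addition,
\begin{itemize}
\item[(e)] $f$ is constant on $W$, or every offspring in (d) that is not worse than $x$ equals $x$ or $y$.
\end{itemize}
\end{lem}
\begin{proof}
At most $T$ runs of FIHC start during the first $T$ evaluations, and no string evaluated in such a run is better than its output. It is therefore enough to show that in this period every source lies in $X\cup W$, and every offspring lies in $X\cup W$ or is worse than its source.

For P3 we show by induction that after $s\leq T$ iterations there is just one level, $(x^1,\ldots,x^s)$. By (a), the string $x^s$ is added to the first level. If $s<s_0$, the climber stays in $W$ by (d). By (e), either its fitness does not grow or it remains equal to a stored string, so no second level is created. If $s\geq s_0$, the climber does not change at all, by (b) and (c).

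For LT-GOMEA call a population \emph{small} if its size is below $s_0$, and \emph{large} otherwise. The small populations have fewer than $2s_0$ members in total, so they start inside $W$. By (d) they stay there, provided that any elitist they use lies in $W$. By (b) and (c), mixing never changes a member of a large population. Without forced improvements such a population stays as it is. With them, all its members are replaced by the elitist in the first generation, and it is closed.

It remains to consider a shared elitist. It can leave $W$ only when a new large population contains an individual better than all earlier ones. After the first generation of that population, its average fitness equals the fitness of the new elitist. All small populations are then closed before they can use this elitist.
\end{proof}

\subsection{Properties of the banded trap}

Let $q$ be a large odd number. Throughout this section asymptotic notation refers to $q\to\infty$, uniformly in all other parameters. For $\sigma\in\Z_q$, let $e_w(\sigma)\in\{0,1\}^{\Z_q}$ have ones exactly at $\sigma,\sigma+1,\ldots,\sigma+w-1$. For a string $y$ and a bit $\xi$, we write $y\oplus\xi$ for $y$ if $\xi=0$ and for its complement if $\xi=1$. For $\sigma,\tau\in\Z_q$ and $\xi\in\{0,1\}$ define a word of length $k=6q$:
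\begin{multline*}
\varphi(\sigma,\tau,\xi)=\big(\;e_3(\sigma)\oplus\xi\;\big|\;e_3(\tau)\;\big|\;
e_1(\sigma+\tau),\,e_{15}(\sigma+\tau+\xi)\\
\big|\;e_1(\sigma-\tau),\,e_{15}(\sigma-\tau)\;\big).
\end{multline*}
Its genes form six \emph{bands} of $q$ genes each, of \emph{widths} $3,3,1,15,1,15$. The argument of $e_w$ is the \emph{position} of the band. The vertical bars group the bands into four \emph{strands}. Put $C_\xi=\{\varphi(\sigma,\tau,\xi):\sigma,\tau\in\Z_q\}$ and $C=C_0\cup C_1$.

\begin{defn}
The \emph{banded trap} of order $k=6q$ and slope $\lambda>0$ is
\[
g(y)=\begin{cases}1&\text{for }y\in C_1,\\ -\lambda\dist(y,C_0)&\text{otherwise.}\end{cases}
\]
\end{defn}

Every word of $C_0$ has $38$ ones. As in the standard trap, the slope thus leads towards strings with few ones and away from the optima. We study the concatenation
\begin{equation}\label{eq:f}
f(x)=\sum_{j=0}^{r-1}g(x_{kj+1},\ldots,x_{k(j+1)}),\qquad n=rk.
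\end{equation}
Its global optima are the strings with all blocks in $C_1$. Let side $A$ consist of the first two strands of all blocks, and side $B$ of the remaining strands.

\begin{lem}\label{lem:inj}
A word of $C$ is determined by its first two strands, and also by its last two strands.
\end{lem}
\begin{proof}
The first strand gives $\xi$ and $\sigma$, and the second gives $\tau$. The third gives $\sigma+\tau$ and $\xi$, and the fourth gives $\sigma-\tau$. As $q$ is odd, the sum and the difference determine $\sigma$ and $\tau$.
\end{proof}

\begin{lem}\label{lem:fihc}
The blocks of an output of FIHC are independent. Each is distributed as $\varphi(\sigma,\tau,\xi)$, where $\sigma,\tau,\xi$ are independent, $\sigma$ and $\tau$ are uniform on $\Z_q$, and
\[
\eps:=\Prob(\xi=1)\leq(q+1)^72^{-q}.
\]
\end{lem}
\begin{proof}
The blocks have independent starting values and independent relative orders of genes, and further passes do not affect a block that is already locally optimal. So we may consider one block. A word outside $C$ is improved by a flip towards a nearest word of $C_0$, hence the output lies in $C$.

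Rotate the bands of the four strands by $\sigma'$, $\tau'$, $\sigma'+\tau'$ and $\sigma'-\tau'$, respectively. This permutation of genes maps $\varphi(\sigma,\tau,\xi)$ to $\varphi(\sigma+\sigma',\tau+\tau',\xi)$. It preserves $g$, and therefore the distribution of the output. Thus $(\sigma,\tau)$ is uniform given $\xi$.

Suppose that a run starts at $x$ and ends in $C_1$. Let $y$ be the word held just before the last accepted flip, or $y=x$ if $x\in C_1$. The first band of $y$ has at least $q-4$ ones. Let $y'\in C_0$ be nearest to $y$. Each accepted flip between $x$ and $y$ lowers the distance to $C_0$ by one, so
\[
\dist(x,y)+\dist(y,y')\leq\dist(x,C_0)\leq\dist(x,y').
\]
The triangle inequality is therefore tight, which means that $x$ agrees with $y$ wherever $y$ differs from $y'$. The first band of $y'$ has three ones, so that of $x$ has at least $q-7$. This has probability at most $(q+1)^72^{-q}$.
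\end{proof}

\begin{lem}\label{lem:moments}
For large $q$, an output of FIHC has the following properties.
\begin{enumerate}
\item Two bands from different strands are independent random vectors.
\item In a band of width $w$ every gene has mean $w/q+O(\eps)$. The covariance matrix of the band has trace $w+o(1)$ and operator norm $O(1/q)$.
\item Any two genes of one strand have covariance at least $1/(2q^2)$ in absolute value.
\end{enumerate}
\end{lem}
\begin{proof}
For bands in different blocks, the first claim is part of Lemma~\ref{lem:fihc}. Within a block, any two of $\sigma,\tau,\sigma+\tau,\sigma-\tau$ determine $(\sigma,\tau)$. Hence, given $\xi$, the positions of two bands from different strands are uniform on $\Z_q^2$. So the two positions and $\xi$ are jointly independent. Only the first band depends on $\xi$ other than through its position, and the claim follows.

For uniform $\sigma$, the matrix $\E[e_w(\sigma)e_w(\sigma)^{\mathsf T}]$ is symmetric, with nonnegative entries and row sums $w^2/q$. This number bounds its norm and the norm of the covariance matrix. Complementing the band with probability $\eps$ changes each mean and covariance by $O(\eps)$, and the norm by $O(q\eps)$. The trace is the sum of $q$ variances, each equal to $(1+o(1))w/q$.

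Finally, on the event $\xi=0$, two genes of one strand indicate whether the same uniform element of $\Z_q$ lies in two given intervals, of lengths $w,w'\leq15$. If the intervals have $m$ common elements, the covariance is $m/q-ww'/q^2+O(\eps)$. The third claim follows both for $m=0$ and for $m\geq1$.
\end{proof}

By the first property, some genes of a common block are stochastically independent. Hence \eqref{eq:f} is SLL-undecidable in the sense of \cite{PFP}.

\subsection{The tree built from noise}

A gene in a band of width $w$ has entropy close to $w(\log q)/q$. Two independent genes have empirical mutual information about $1/(2s)$ on average. One expects, therefore, that the similarity of independent bands is proportional to $1/(w+w')$. The widths were chosen so that under this rule each strand prefers the strands of its own side, whichever block they belong to.

\begin{lem}\label{lem:split}
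There is an absolute constant $c>0$ such that, for large $q$ and every integer $N\geq q^{12}$, the following holds with probability at least $1-r^2e^{-4cq^2}$: all populations $(x^1,\ldots,x^s)$ with $N\leq s\leq 2N$ are split.
\end{lem}
\begin{proof}
We first exclude two unlikely events. Apply \eqref{eq:hoeffding}, with $2N$ trials and $t=q\sqrt N$, to the events $x_i=1$ and $x_i=x_j=1$ for all genes $i,j$. With probability at least $1-2n^2e^{-q^2}$, for every $s\in[N,2N]$ all their frequencies differ from their probabilities by at most
\[
\eta:=q/\sqrt s\leq q^{-5}.
\]
The empirical covariance $\gamma_{ij}$ of genes $i,j$ is then within $3\eta$ of the true one.

Next, let $Y,Y'$ be bands of widths $w,w'$ from different strands. Regard $Z=(Y-\E Y)(Y'-\E Y')^{\mathsf T}$ as a vector with the Frobenius norm, so that $\|Z\|\leq q$. By Lemma~\ref{lem:moments}, $Z$ is centered and its covariance matrix is the tensor product of those of $Y$ and $Y'$. That matrix has trace $ww'+o(1)$ and norm $O(q^{-2})$, so Lemma~\ref{lem:walk} applies with an absolute constant $L$. Let $Z_l$ be the value of $Z$ in $x^l$. With probability at least $1-72r^2e^{-c_0q^2}$, for all such pairs of bands and all $s\in[N,2N]$,
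\begin{equation}\label{eq:frob}
\Big|\frac1s\|Z_1+\dots+Z_s\|^2-ww'\Big|\leq 0.01+o(1).
\end{equation}
As $n=6qr$, the two failure probabilities add up to at most $r^2e^{-4cq^2}$ for a small $c>0$. From now on we assume that neither failure occurs and fix $s\in[N,2N]$.

\emph{The strands are formed first.} Let $i,j$ lie in one strand. Then $|\gamma_{ij}|\geq1/(4q^2)$ by Lemma~\ref{lem:moments}. The total variation distance between their empirical joint distribution and the product of its marginals is $2|\gamma_{ij}|$. Pinsker's inequality gives $I(i,j)\geq8\gamma_{ij}^2$, and $H(i,j)\leq\log4$, so
\begin{equation}\label{eq:inside}
S(i,j)\geq\frac1{3q^4}.
\end{equation}

Now let $i,j$ lie in different strands, in bands of widths $w,w'$. Then $|\gamma_{ij}|\leq3q^{-5}$, and the frequencies of ones are $p=(1+o(1))w/q$ and $p'=(1+o(1))w'/q$. Write the four joint frequencies as $\pi_{ab}(1+\delta_{ab})$, where $\pi$ is the product of the marginals. Then $\delta_{ab}=\pm\gamma_{ij}/\pi_{ab}=O(q^{-3})$. Since $\sum\pi_{ab}\delta_{ab}=0$ and $(1+\delta)\log(1+\delta)=\delta+\delta^2/2+O(|\delta|^3)$, we get
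\[
I(i,j)=\frac{(1+o(1))\,\gamma_{ij}^2}{2p(1-p)p'(1-p')}=(1+o(1))\frac{q^2\gamma_{ij}^2}{2ww'}=O(q^{-8}).
\]
The joint entropy is the sum of the two entropies minus $I(i,j)$, so it equals $(1+o(1))(w+w')(\log q)/q$. Therefore
\begin{equation}\label{eq:across}
S(i,j)=(1+o(1))\frac{q^3\gamma_{ij}^2}{2ww'(w+w')\log q}=O(q^{-7}).
\end{equation}
By \eqref{eq:inside}, \eqref{eq:across} and Lemma~\ref{lem:merge}, at some moment the clusters are exactly the $4r$ strands.

\emph{The sides are formed next.} For bands $Y,Y'$ as above, with sample means $\bar Y,\bar Y'$, the $q\times q$ matrix of empirical covariances is
\[
(\gamma_{ij})=\frac1s\sum_{l=1}^sZ_l-(\bar Y-\E Y)(\bar Y'-\E Y')^{\mathsf T}.
\]
The last term has norm at most $q\eta^2=q^3/s=o(s^{-1/2})$. By \eqref{eq:frob}, the number $s\sum_{i,j}\gamma_{ij}^2$ is within $0.01+o(1)$ of $ww'\geq1$. Averaging \eqref{eq:across} over the $q^2$ pairs of genes, we find that the similarity of the two bands lies between
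\[
\frac{0.98\,\theta}{w+w'}\quad\text{and}\quad\frac{1.02\,\theta}{w+w'},\qquad\text{where }\theta=\frac q{2s\log q}.
\]
All bands have the same number of genes. Up to a factor in $[0.98,1.02]$, the similarity of two strands is thus $\theta$ times
\[
\begin{array}{ll}
\frac1{3+3}=\frac16 &\text{if both lie in }A,\\[4pt]
\frac14\big(\frac12+\frac2{16}+\frac1{30}\big)=\frac{79}{480} &\text{if both lie in }B,\\[4pt]
\frac12\big(\frac14+\frac1{18}\big)=\frac{11}{72} &\text{if they lie on opposite sides.}
\end{array}
\]
It exceeds $0.16\,\theta$ in the first two cases and is below $0.156\,\theta$ in the third. By Lemma~\ref{lem:merge}, at some moment the clusters are $A$ and $B$.
\end{proof}

\begin{remark}
The population size enters the last comparison only through the common factor $\theta$. A larger sample brings the DSM closer to its theoretical value, but it does not change which of the noisy averages are larger, and this order is all that the clustering uses.
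\end{remark}

\subsection{Main theorem}

\begin{thm}\label{thm:main}
Let $f$ be the concatenation \eqref{eq:f} of $r$ banded traps of order $k=6q$, and let $c$ be the constant of Lemma~\ref{lem:split}. The following statements hold with probability tending to one as the odd number $q$ tends to infinity, whether or not the trees are filtered.
\begin{enumerate}
\item If $r\leq2^{q/2}$, then for any slope $\lambda>0$ the runtimes of P3 and of LT-GOMEA exceed $2^{n/k}$.
\item If $r\leq e^{cq^2}$ and $\lambda>r$, then the runtime of LT-GOMEA exceeds $2^{n/k}$.
\end{enumerate}
For the largest admissible $r$, we have $k=\Theta(\log n)$ in the first case and $k=\Theta(\sqrt{\log n})$ in the second.
\end{thm}
\begin{proof}
We verify the conditions of Lemma~\ref{lem:stall} with $T=2^r=2^{n/k}$ and $s_0=q^{12}$. In both cases $r\leq e^{cq^2}$ for large $q$.

By Lemma~\ref{lem:fihc}, two outputs of FIHC coincide with probability at most $q^{-2r}$, and an output is optimal with probability $\eps^r$. So (a) fails with probability at most $(4/q^2)^r+(2\eps)^r=o(1)$.

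For P3, the sizes between $s_0$ and $T$ are covered by at most $r$ intervals $[N,2N]$ with $N\geq s_0$. For LT-GOMEA, there are at most $r$ initial populations of such sizes, each a sample of independent outputs. By Lemma~\ref{lem:split}, condition (b) fails with probability at most $r^3e^{-4cq^2}=o(1)$.

Let all blocks of the source lie in $C$, and let the mask lie in one side. By Lemma~\ref{lem:inj}, every block that is changed leaves $C$, so its value falls from $0$ or $1$ to a negative number. This gives (c) for any donor.

In the first case, let $W$ be the set of strings with all blocks in $C_0$. It contains $x^1,\ldots,x^{2s_0}$ except with probability at most
\[
2s_0r\eps\leq2q^{12}(q+1)^72^{-q/2}=o(1).
\]
A mixture of two words of $C_0$ has at most six ones in its first band, so it does not lie in $C_1$. An offspring of two members of $W$ therefore lies in $W$ or has negative fitness. As $f=0$ on $W$, conditions (d) and (e) hold.

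In the second case, let $W$ be the set of strings with all blocks in $C$ and the first block in $C_0$. It contains no optimum, and it contains $x^1,\ldots,x^{2s_0}$ except with probability at most $2s_0\eps=o(1)$. Consider an offspring of two members of $W$. As before, its first block is not in $C_1$. So either it lies in $W$, or it has a block outside $C$. In the latter event its fitness is at most $r-\lambda<0$, while $f\geq0$ on $W$. This gives (d).
\end{proof}

\begin{remark}
The algorithm of Streeter \cite{Streeter} solves the largest instances of the first case with polynomially many evaluations, and those of the second with $n^{1+o(1)}$. Optimal mixing with correct masks would also suffice. A block starts in $C_1$ with probability at least $2^{-k}$, so with high probability $O(2^k\log n)$ outputs of FIHC contain an optimal copy of every block. Mixing one source with each of them along each of the $r$ blocks then assembles an optimum. Thus P3 stores all the pieces of a solution after polynomial time, and its linkage tree prevents it from combining them.
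\end{remark}

\section{What can be said for subfunctions of constant order}
\label{sec:bounded}

\subsection{Blocks sharing two genes}

In Theorem~\ref{thm:main} the order grows slowly with $n$, and optimal blocks are rare. Both features can be removed if the blocks share two genes. In this section $q$ is a sufficiently large odd constant, the number of blocks $r$ is odd, and asymptotic notation refers to $r\to\infty$.

A string consists of two genes $z_A,z_B$ and of blocks $(a^j,b^j)\in\{0,1\}^q\times\{0,1\}^q$, $j=1,\ldots,r$, so $n=2qr+2$. Side $A$ consists of $z_A$ and all $a^j$, and side $B$ of $z_B$ and all $b^j$. The $j$th \emph{decoded block} is $d^j=(a^j\oplus z_A,\,b^j\oplus z_B)$. Let $u_1,\ldots,u_q$ be the unit vectors of $\{0,1\}^q$, and let $V=\{(u_v,u_v):1\leq v\leq q\}$. Define
\begin{equation}\label{eq:f2}
f(x)=\#\{j:d^j=(u_1,u_1)\}-2r\Delta(x),\qquad \Delta(x)=\sum_{j=1}^r\dist(d^j,V).
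\end{equation}
This is a sum of $r$ subfunctions of order $2q+2$, and it becomes a concatenation once $z_A$ and $z_B$ are fixed.

Call $x$ \emph{valid} if $\Delta(x)=0$. In a valid string, block $j$ carries the \emph{symbol} $v$ for which $d^j=(u_v,u_v)$, and the symbols can be read from either side alone. Every valid string is better than every invalid one. The optima are the four valid strings with all symbols equal to $1$.

\begin{lem}\label{lem:uniform}
The output of FIHC is uniformly distributed on the valid strings.
\end{lem}
\begin{proof}
Words of $V$ have two ones, so $\Delta$ has the parity of the number of ones in all decoded blocks. A flip changes either $1$ or $qr$ decoded bits. Both numbers are odd, so every flip changes $\Delta$. By \eqref{eq:f2}, FIHC keeps a flip exactly when it lowers $\Delta$. Such a flip exists for every invalid string, so the output is valid.

The function $\Delta$ is preserved by complementing a whole side, and by applying one permutation to both $a^j$ and $b^j$ in a single block. These maps therefore preserve the distribution of the output. The group they generate is transitive on the valid strings.
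\end{proof}

\begin{lem}\label{lem:split2}
Let $s_0=\lceil\log_2r\rceil$. With probability $1-o(1)$, all sample populations of size at least $s_0$ are split.
\end{lem}
\begin{proof}
As a function of the frequencies of $00,01,10,11$, the similarity is continuous at $(\frac12,0,0,\frac12)$ and at $(\frac14,\frac14,\frac14,\frac14)$, with values $1$ and $0$. Fix an absolute constant $\beta>0$ such that it exceeds $\frac12$ within $4\beta$ of the first point and is below $\frac12$ within $4\beta$ of the second, in the maximum norm. Let $q\geq16^{1/\beta}$.

Take a sample of size $s\geq s_0$. A given symbol occurs in a given block of at least $\beta s$ individuals with probability at most $2^sq^{-\beta s}\leq8^{-s}$. Since $r\leq2^s$, this happens for some symbol and block with probability at most $q4^{-s}$. Otherwise every gene of $A$ differs from $z_A$, and every gene of $B$ from $z_B$, in at most $\beta s$ individuals. By \eqref{eq:hoeffding}, the four values of $(z_A,z_B)$ have frequencies within $\beta$ of $\frac14$, except with probability $8e^{-2\beta^2s}$.

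When both properties hold, genes of the same side have similarity above $\frac12$, and genes of opposite sides below $\frac12$. By Lemma~\ref{lem:merge} the sample is split. Either optimizer has at most one sample population of each size, and the failure probabilities sum to $o(1)$ over $s\geq s_0$.
\end{proof}

\subsection{Small populations}

Optimal blocks are now present from the start, so small populations need a new argument. They have so many twins that a filtered mask cannot exchange one block without breaking another, whatever the shape of the tree.

\begin{lem}\label{lem:small}
Let $m=2\lceil\log_2r\rceil$ and $W=\{x^1,\ldots,x^m\}$. With probability $1-o(1)$ the following holds for all $x,y\in W$ and every mask of the filtered tree of any population of members of $W$. If the offspring is valid, then on each side it coincides with $x$ or with $y$.
\end{lem}
\begin{proof}
The \emph{pattern} of the genes $a^j_v$ and $b^j_v$ is the set of indices $l\leq m$ for which block $j$ of $x^l$ carries the symbol $v$. The $q$ patterns of a block are disjoint and cover $\{1,\ldots,m\}$. Put $t=\lfloor\frac23\log_qr\rfloor$, so that $t\geq1$ for large $r$. Call a set \emph{light} if it has at most $t$ elements, and \emph{heavy} otherwise. We claim that with probability $1-o(1)$:
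\begin{itemize}
\item[(i)] no block has two heavy patterns;
\item[(ii)] for all disjoint $P,P'\subset\{1,\ldots,m\}$ with $P$ light and $|P'|\leq1$, some block has only light patterns, and $P,P'$ are those of its symbols $1,2$.
\end{itemize}

For large $r$ we have $m\leq3\log_2r$, hence $em/(t+1)\leq13\log_2q$. Let $q$ be so large that $26\log_2q\leq q^{0.1}$ and $(1-2/q)^3\geq2^{-0.1}$. Then
\[
\rho:=\binom m{t+1}\Big(\frac2q\Big)^{t+1}\leq q^{-0.9(t+1)}\leq r^{-0.6}.
\]
Two given patterns of a block are both heavy with probability at most $\rho^2$. So (i) fails with probability at most $rq^2\rho^2=o(1)$.

For (ii), the symbols $1,2$ of a given block have patterns $P,P'$ with probability at least $q^{-t-1}(1-2/q)^m\geq q^{-1}r^{-2/3-0.1}$. Given this, the remaining individuals carry independent uniform symbols out of $q-2\geq q/2$, so all other patterns are light with probability at least $1-q\rho\geq\frac12$. A block is thus suitable with probability at least $r^{-0.8}$, and no block is suitable with probability at most $\exp(-r^{0.2})$. There are at most $(m+1)2^m\leq r^4$ pairs $P,P'$, which proves the claim.

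Assume (i) and (ii). Let $x=x^i$ and $y=x^l$ with $i\neq l$, and let the offspring be valid. We treat side $A$, as side $B$ is analogous. Genes of $A$ with the same pattern are equal throughout $W$, so they are twins and the offspring takes them from the same parent. Call this parent the \emph{origin} of the pattern. By validity, each decoded half-block $a^j\oplus z_A$ of the offspring has exactly one $1$.

\emph{Case 1: $x$ and $y$ agree on $z_A$.} On side $A$ the parents differ only in blocks with different symbols. In such a block they differ in two genes, with patterns $P\ni i$ and $Q\ni l$. These two patterns must have the same origin, since otherwise the decoded half-block has no ones or two ones. By (ii), it follows that $\{i\}$ and $\{l\}$ have a common origin. Every light pattern that contains exactly one of $i,l$ shares this origin, because by (ii) it occurs in a block together with $\{l\}$ or with $\{i\}$. By (i), at least one of $P,Q$ is light in every such block. So all genes of $A$ on which the parents differ come from the same parent.

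\emph{Case 2: $x$ and $y$ differ on $z_A$.} The roles of the parents are symmetric, so assume that the offspring takes $z_A$ from $x$. The parents now agree on a gene $a^j_v$ exactly when its pattern contains exactly one of $i,l$. Taking any other such gene from $y$ reverses the decoded value that it has in $x$.

Let $P$ be light and contain neither index. By (ii), some block has the patterns $P$ and $\{i\}$. The gene with pattern $\{i\}$ decodes to $1$ in the offspring, so the gene with pattern $P$ must decode to $0$. Hence $P$ has origin $x$.

Let $P$ be light and contain both indices. By (ii), it occurs in a block with only light patterns. The other patterns of that block contain neither index, so their genes decode to $0$. The gene with pattern $P$ must decode to $1$, and again $P$ has origin $x$.

The offspring therefore agrees with $x$ on all genes of $A$ with light patterns. By (i), each of its decoded half-blocks on side $A$ differs from that of $x$ in at most one place. Two unit vectors cannot differ in exactly one place, so the offspring agrees with $x$ on $A$.
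\end{proof}

\subsection{Comparison with mutation}

The $(1+1)$ EA keeps one string, flips each bit independently with probability $1/n$, and accepts the result unless it is worse.

\begin{thm}\label{thm:bounded}
For a sufficiently large odd constant $q$ and odd $r\to\infty$, the runtimes of P3 and of LT-GOMEA with filtered trees on the function \eqref{eq:f2} exceed $2^r=2^{\Omega(n)}$ with probability tending to one. The expected runtime of the $(1+1)$~EA on the same function is $O(n^4\log n)$.
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:stall} with $T=2^r$, $s_0=\lceil\log_2r\rceil$ and $W=\{x^1,\ldots,x^{2s_0}\}$, so that $W\subset X$. By Lemma~\ref{lem:uniform}, except with probability at most $(4/q)^r+(2/q)^r$, the strings $x^1,\ldots,x^T$ have distinct sequences of symbols and none is optimal. Assume this. Then (a) holds, and (b) is Lemma~\ref{lem:split2}.

For (c), a valid offspring keeps one side of the source, and hence all its symbols. Its other side is then equal to that of the source or complementary to it. In the second event the donor is also complementary to the source on that side. It would be a different member of $X$ with the same symbols, which we have excluded. Invalid offspring are worse than the source.

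For (d) and (e) we use Lemma~\ref{lem:small}. A valid offspring that coincides with $x$ on one side and with $y$ on the other forces $x$ and $y$ to have the same symbols, so $x=y$. Thus every valid offspring equals one of its parents. This proves the lower bounds.

The $(1+1)$ EA never increases $\Delta$, and $\Delta\leq n$. While $\Delta>0$, some single flip lowers it, and exactly this flip is made with probability at least $1/(en)$. A valid string is therefore reached in $O(n^2)$ expected steps. If $i$ blocks of a valid string carry a symbol other than $1$, each of them can be corrected by flipping four genes, so a step improves the fitness with probability at least $i/(en^4)$. Summing the waiting times over $i\leq r$ gives $O(n^4\log n)$.
\end{proof}

\section{Conclusions}

Undecidability in SLL can cost P3 and LT-GOMEA exponential time on problems that are easy to decompose by other means. Repeated model building and growing populations do not repair the damage, because the error of the tree can be systematic: on the banded trap, sampling noise alone selects the same wrong cut at every large population size up to an exponential bound.

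The results are asymptotic, and the constants in the proofs are large. They concern the normalized similarity and hill-climbed populations studied in \cite{PFP}, with no selection before the tree is built. They show that some undecidable problems are exponentially hard, not that all are, and our subfunctions are not functions of unitation. It remains open whether one fixed subfunction, concatenated without overlap, can force a superpolynomial runtime. The undecidable functions of unitation found in \cite{PFP} are natural candidates.

\begin{thebibliography}{99}

\bibitem{P3} B.~W. Goldman and W.~F. Punch, ``Parameter-less population pyramid,'' in \emph{Proc. GECCO}, 2014.

\bibitem{OM} D.~Thierens and P.~A.~N. Bosman, ``Optimal mixing evolutionary algorithms,'' in \emph{Proc. GECCO}, pp.~617--624, 2011.

\bibitem{GOMEA} A.~Dushatskiy, M.~Virgolin, A.~Bouter, D.~Thierens, and P.~A.~N. Bosman, ``Parameterless gene-pool optimal mixing evolutionary algorithms,'' arXiv:2109.05259, 2021.

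\bibitem{PFP} M.~Prusik, B.~Frej, and M.~W. Przewozniczek, ``Availability of perfect decomposition in statistical linkage learning for unitation-based function concatenations,'' arXiv:2503.17397, 2025.

\bibitem{quality} M.~W. Przewozniczek, B.~Frej, and M.~M. Komarnicki, ``On measuring and improving the quality of linkage learning in modern evolutionary algorithms applied to solve partially additively separable problems,'' in \emph{Proc. GECCO}, 2020.

\bibitem{GS} B.~W. Goldman and D.~Sudholt, ``Runtime analysis for the parameter-less population pyramid,'' in \emph{Proc. GECCO}, 2016.

\bibitem{TY} Y.-F. Tung and T.-L. Yu, ``Theoretical perspective of convergence complexity of evolutionary algorithms adopting optimal mixing,'' in \emph{Proc. GECCO}, 2015. arXiv:1807.09203.

\bibitem{QG} Y.~Qiao and M.~Gallagher, ``Analyzing the runtime of the gene-pool optimal mixing evolutionary algorithm (GOMEA) on the concatenated trap function,'' in \emph{GECCO Companion}, 2024. arXiv:2407.08335.

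\bibitem{Streeter} M.~J. Streeter, ``Upper bounds on the time and space complexity of optimizing additively separable functions,'' in \emph{Proc. GECCO}, LNCS 3103, 2004.

\bibitem{CS} D.~J. Coffin and R.~E. Smith, ``The limitations of distribution sampling for linkage learning,'' in \emph{Proc. IEEE CEC}, 2007.

\bibitem{CY} S.-C. Chen and T.-L. Yu, ``Difficulty of linkage learning in estimation of distribution algorithms,'' in \emph{Proc. GECCO}, 2009.

\bibitem{Icl} D.~Icl\u{a}nzan, ``Hierarchical allelic pairwise independent functions,'' in \emph{Proc. GECCO}, 2011.

\bibitem{Miller} G.~A. Miller, ``Note on the bias of information estimates,'' in \emph{Information Theory in Psychology: Problems and Methods}, pp.~95--100, 1955.

\bibitem{Virgolin} M.~Virgolin, T.~Alderliesten, C.~Witteveen, and P.~A.~N. Bosman, ``Improving model-based genetic programming for symbolic regression of small expressions,'' arXiv:1904.02050, 2019.

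\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{Freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, pp.~100--118, 1975.

\end{thebibliography}

\end{document}
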